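\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dir}{dir}
\newcommand{\dE}{\mathsf{E}}
\newcommand{\dW}{\mathsf{W}}
\newcommand{\dN}{\mathsf{N}}
\newcommand{\dS}{\mathsf{S}}

\begin{document}
\title{Extremal Position Spaces and Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many tokens a consistent position graph with $n$ rows and $n$ columns can have without containing a given pattern. A pattern is consistent exactly when each of its cycles steps in all four directions. Its \emph{margin} $\mu$ is the least number of steps that one of its cycles makes in one direction. We show that every consistent pattern with a cycle has extremal exponent at least $1+\mu^{-1-o(1)}$, however long its cycles are. Conversely, if the row--column incidence graph of the pattern has no $K_4$ minor and has cycle rank $\rho$, the exponent is at most $1+O(\rho^2\log(2\mu)/\mu)$. For such patterns of bounded cycle rank, and in particular for single cycles, the exponent is therefore $1+\mu^{-1+o(1)}$ as $\mu\to\infty$. The hypothesis on minors cannot be dropped. When the points of a fixed permutation are joined pairwise by longer and longer staircases, the exponent tends to $1$ if the permutation is separable, and stays at least $4/3$ otherwise.
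\end{abstract}

\section{Introduction}

A sufficiently dense arrangement of objects must contain certain configurations. How dense it has to be depends on how much a configuration prescribes. In a graph, $O(n^{1+1/k})$ edges force a cycle of length $2k$~\cite{BS}. In a $0$--$1$ matrix, where a pattern fixes the order of all its rows and columns, some arbitrarily long cycles can be avoided with $\Omega(n^{4/3})$ ones~\cite{PT}.

The \emph{position spaces} of Assaf, Davot, Lardeux and Saubion~\cite{ADLS} lie between these settings. They order the tokens inside each row and each column, and prescribe nothing else. A cyclic pattern is then just a closed sequence of steps to the east, west, north and south. Those authors characterize the \emph{consistent} spaces, which can be drawn in a grid, and prove that finding a pattern is NP-complete. We ask when the number of tokens alone guarantees that the pattern is present.

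The answer involves a quantitative form of consistency. A cycle is consistent when it uses each direction at least once. We show that its extremal exponent is governed by the number $\mu$ of steps in its \emph{rarest} direction. Up to a factor $\mu^{o(1)}$ in the excess over $1$, neither the length of the cycle nor the order of its steps matters.

\paragraph{Contributions.} We prove the following results:
\begin{itemize}
\item a lower bound $1+1/(\mu\,2^{O(\sqrt{\log 2\mu})})$ on the exponent of every consistent pattern of finite margin $\mu$ (Theorem~\ref{thm:lower}),
\item an embedding theorem for patterns made of trees joined by long staircases in a separable arrangement (Theorem~\ref{thm:layout}),
\item an upper bound $1+O(\rho^2\log(2\mu)/\mu)$ for consistent patterns of cycle rank $\rho$ without a $K_4$ minor (Theorem~\ref{thm:sp}),
\item a dichotomy for staircase patterns of permutations, which gives subdivisions of $K_4$ with arbitrarily large margin and exponent at least $4/3$ (Theorem~\ref{thm:perm}).
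\end{itemize}
The lower bounds use consistent targets, while the upper bounds hold even in inconsistent ones. We do not determine exact exponents, and we do not classify all patterns with a $K_4$ minor.

\paragraph{Organization.} Section~\ref{sec:margin} defines the margin and the extremal function. Section~\ref{sec:lower} gives the lower bound and Section~\ref{sec:upper} the embedding theorem. Section~\ref{sec:k4} treats the role of $K_4$. Section~\ref{sec:related} compares our results and methods with earlier work.

\section{Margin of a Position Space}\label{sec:margin}

\subsection{Lines, Paths and Cycles}

A position space is a finite set of tokens with two strict partial orders $<_h$ and $<_v$, each a disjoint union of chains. The maximal chains are the \emph{rows} and the \emph{columns}, and we call both \emph{lines}. We always assume that a row and a column share at most one token, as is needed for each arc of the position graph to have a single label. Isolated tokens are allowed. We write $\lambda(X)$ for the number of lines that meet a set $X$ of tokens.

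A \emph{pattern} is a nonempty position space $H$, with $|H|$ tokens. A \emph{copy} of $H$ is a label-preserving induced copy of its position graph. Equivalently, it is an injective map of rows to rows and columns to columns that sends tokens to tokens and respects the order on each line.

The \emph{incidence graph} of $H$ has the lines as vertices and the tokens as edges. Cycles, forests, components and minors of $H$ always refer to this graph. So does the \emph{cycle rank}, the least number of edges whose deletion leaves a forest.

If $t<_h t'$, then $t'$ lies in direction $\dE$ from $t$, and $t$ lies in direction $\dW$ from $t'$. The order $<_v$ defines $\dS$ and $\dN$ in the same way. A word over these four letters is \emph{alternating} if horizontal and vertical letters alternate. The word $w^{-1}$ is obtained by reversing $w$ and replacing every letter by its opposite.

\begin{definition}[Walks and Paths]
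Let $w=w_1\cdots w_k$. A \emph{lazy $w$-walk} is a sequence of tokens $t_0,\dots,t_k$ in which each $t_i$ equals $t_{i-1}$ or lies in direction $w_i$ from it. Suppose that $w$ is alternating and that $t_i\ne t_{i-1}$ for all $i$. Let $\ell_i$ be the line containing $t_{i-1}$ and $t_i$, and let $\ell_0$ and $\ell_{k+1}$ be the other lines of $t_0$ and $t_k$. If $\ell_0,\dots,\ell_{k+1}$ are distinct, the walk is a \emph{$w$-path}. Its \emph{new lines} are $\ell_2,\dots,\ell_{k+1}$, and its \emph{inner lines} are $\ell_2,\dots,\ell_{k-1}$.
\end{definition}

If $w'$ is a subsequence of $w$, then repeating tokens turns a lazy $w'$-walk into a lazy $w$-walk.

\subsection{Margin and Consistency}

A traversal of a cycle makes one step along each of its lines.

\begin{definition}[Margin]
The margin of a cycle is the minimum, over the four directions, of its number of steps in that direction. The margin $\mu(H)$ is the least margin of a cycle of $H$. It is infinite for a forest.
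\end{definition}

\begin{example}
The cycle $(\dE\dN)^k\dW\dS$ has margin $1$. The cycle $(\dE\dN)^k(\dW\dS)^k$ has margin $k$, and $(\dE\dN)^k(\dE\dS)^k(\dW\dS)^k(\dW\dN)^k$ has margin $2k$.
\end{example}

The \emph{graph of rows} has an arc $R\to R'$ whenever $t<_v t'$ for some $t\in R$ and $t'\in R'$. The graph of columns is defined likewise. A space is consistent if and only if both are acyclic~\cite[Lemma~1]{ADLS}. In particular, every set of cells of a grid is consistent.

\begin{property}\label{prop:cons}
A pattern $H$ is consistent if and only if $\mu(H)\ge1$.
\end{property}

\begin{proof}
A cycle that misses a direction gives a directed cycle of rows or of columns. Conversely, take a shortest directed cycle, say of rows. Suppose that two of its arcs $R_i\to R_{i+1}$ and $R_j\to R_{j+1}$ come from the same column, with $R_i$ before $R_j$ in that column. Then $R_i\to R_{j+1}$ is a shortcut. So the arcs come from distinct columns, and we obtain a cycle of $H$ with no step $\dN$.
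\end{proof}

\subsection{Extremal Function}

\begin{definition}[Extremal Function]
Let $\ex(n,H)$ be the largest number of tokens in a consistent position space with at most $n$ rows, at most $n$ columns and no copy of $H$. Let $\ex^*(n,H)$ be the same maximum without the consistency requirement.
\end{definition}

We have $\ex(n,H)\le\ex^*(n,H)\le n^2$. If $H$ is inconsistent, the full grid gives equality. Constants that multiply powers of $n$ may depend on $H$, and logarithms are binary.

\begin{property}[Pendant Tokens]\label{prop:pendant}
If $|H|\ge2$ and a token $t$ is alone on one of its lines, then
\[\ex^*(n,H)\le(|H|+1)\bigl(\ex^*(n,H-t)+2n\bigr).\]
In particular, $\ex^*(n,H)=O(n)$ for every forest $H$.
\end{property}

\begin{proof}
Say that $t$ is alone in its column. Put $\Delta=|H|+1$, and take a target that exceeds the bound. In each row, mark the tokens of ranks $\Delta,2\Delta,\dots$, except the last of these. More than $\ex^*(n,H-t)$ tokens are marked, so they contain a copy of $H-t$.

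If $t$ shares its row with another token, the gap where $t$ belongs contains at least $|H|$ tokens, and one of them lies in an unused column. Otherwise, the used lines cover fewer than $2\Delta n$ tokens, and any remaining token will do. The claim for forests follows by induction.
\end{proof}

\section{Dense Spaces Avoiding a Cycle}\label{sec:lower}

Our rows will be segments in a lattice. We choose their direction vectors so that $\mu$ westward steps can only be cancelled by eastward steps parallel to them. To keep the space dense, both the dimension and the coordinates must be small.

\begin{construction}[Direction Vectors]\label{con:vec}
Given $\mu\ge1$, put
\[r=\bigl\lceil\sqrt{\log(\mu+1)}\,\bigr\rceil,\qquad B=\bigl\lceil(\mu+1)^{1/r}\bigr\rceil,\qquad M=(2B-1)^r.\]
Let $q$ be a prime. For $y\in\mathbb F_q$, let $\hat y\in\{0,\dots,q-1\}^r$ be the integer vector that represents $(y,y^B,\dots,y^{B^{r-1}})$. Let $v(y)\in\mathbb Z^M$ list the values at $\hat y$ of all monomials of degree at most $2B-2$ in each variable, starting with the constant monomial $1$.
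\end{construction}

The vectors $v(y)$ are distinct, and their coordinates lie in $[0,q^{2r(B-1)}]$.

\begin{property}\label{prop:neigh}
Let $Y\subseteq\mathbb F_q$ with $|Y|\le\mu$, and let $y^*\notin Y$. There is a linear form $f$ such that $f(v(y))$ is nonnegative for all $y$, zero for $y\in Y$, and positive for $y=y^*$.
\end{property}

\begin{proof}
Evaluate the $B^r$ monomials of degree less than $B$ in each variable at the points $\hat y$, for $y\in Y\cup\{y^*\}$. Modulo $q$, the resulting vectors are $(y^i)_{0\le i<B^r}$. Since $B^r\ge\mu+1$, they are independent over $\mathbb F_q$ by Vandermonde's determinant, and hence independent over $\mathbb Q$. So some rational combination $g$ of these monomials vanishes at $\hat y$ for all $y\in Y$, but not for $y=y^*$. The coefficients of $g^2$ define $f$.
\end{proof}

\begin{construction}[Segment Space]\label{con:seg}
Let $d\ge2$, and choose a prime $q\in[d^4,2d^4]$. Put $U=dq^{2r(B-1)}$ and $A=U^{M-1}$. A \emph{segment of slope $y$} is a set
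\[\{x+s\,v(y): s=0,\dots,d-1\},\qquad x\in\{0\}\times\{0,\dots,U-1\}^{M-1}.\]
A family of segments defines a consistent position space. Its rows are the segments, in any order. Its columns are their points, sorted by first coordinate with ties broken arbitrarily. Its tokens are the incidences.
\end{construction}

There are $qA$ segments, and together they cover at most $2^MdA$ points.

\begin{theorem}\label{thm:lower}
Let $H$ be a consistent pattern of finite margin $\mu$, and let $r=\lceil\sqrt{\log(\mu+1)}\,\rceil$. Then
\[\ex(n,H)=\Omega\bigl(n^{1+1/(16^{r+1}\mu)}\bigr).\]
\end{theorem}

\begin{proof}
It suffices to avoid a cycle $C$ of $H$ with margin $\mu$. By symmetry, assume that $C$ has exactly $\mu$ steps $\dW$. It then has $k\ge2\mu$ rows.

Consider a copy of $C$ in a segment space, on rows of slopes $y_1,\dots,y_k$. Summing the displacements gives $\sum_i s_iv(y_i)=0$, where all $s_i$ are nonzero and exactly $\mu$ are negative. Let $Y=\{y_i:s_i<0\}$. If some $y_i$ were outside $Y$, Property~\ref{prop:neigh} would give a linear form that is positive on this sum. Hence the rows form a \emph{bad sequence}, meaning $k$ distinct segments with at most $\mu$ slopes in which consecutive segments meet.

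To specify a bad sequence, choose its first segment and a list of $\mu-1$ further slopes. Then choose, for each later segment, its slope and a point of the preceding segment. So there are at most $qA\cdot q^{\mu-1}(\mu d)^{k-1}$ bad sequences.

Keep each segment independently with probability $d/q$. The expected number of segments kept is $dA$. Since $d^2/q\le q^{-1/2}$ and $k\ge2\mu$, the expected number of bad sequences kept is at most
\[dA\,\mu^{k-1}q^{\mu-1}(d^2/q)^{k-1}\le dA\,\mu^{k-1}q^{-1/2}.\]
For large $d$ this is at most $dA/2$. Deleting one segment from each bad sequence, we find $\lceil dA/2\rceil$ segments whose space avoids $C$. This space has at most $n_d=2^MdA$ rows and columns, and $\Omega(d\,n_d)$ tokens.

Finally, $n_d=\Theta(d^\kappa)$ with $\kappa=1+(M-1)(1+8r(B-1))$. Taking the largest $d$ with $n_d\le n$ gives $\ex(n,H)=\Omega(n^{1+1/\kappa})$. Since $r\le 2^r$, $B\le2^r$ and $M\le4^r(\mu+1)$, we have $\kappa\le8rBM\le16^{r+1}\mu$.
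\end{proof}

\section{Staircases in Dense Spaces}\label{sec:upper}

We now join tokens by paths with prescribed words. The words may be arbitrarily long, and we only know that they contain a staircase as a subsequence. We first find a lazy walk that makes only the staircase steps, and then convert it into a path. Consistency of the target is never used.

\subsection{From Lazy Walks to Paths}

\begin{lemma}[Rerouting]\label{lem:reroute}
Let $K\ge2$. In a position space with $n\ge2$ lines, one can assign to each token $r$ a set $D(r)$ of $O_K(n\log n)$ tokens with the following property.

Let $xv$ be an alternating word of length at most $K$, with $x$ and $v$ nonempty, and let $F$ be a set of at most $3K$ lines. Let $\omega$ be a lazy $x$-walk from $s$ to $t$ that avoids $D(r)$. Let $\gamma$ be a $v$-path from $t$ to $r$ whose new lines neither belong to $F$ nor meet $\omega$. Then there is an $xv$-path from $s$ to $r$ with no new line in $F$.
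\end{lemma}

\begin{proof}
Fix a family $\mathcal Z$ of $O_K(\log n)$ sets of lines such that, for any two disjoint sets of lines of total size at most $7K$, some member contains the first and avoids the second. Such a family exists because there are $n^{O(K)}$ pairs, and a uniformly random set serves a given pair with probability at least $2^{-7K}$.

Fix $r$, a set $Z\in\mathcal Z$, and words $x=x_1\cdots x_k$ and $v$. Call a token \emph{free} if neither of its lines is in $Z$. Let $A_k$ be the set of free tokens from which some $v$-path with all new lines in $Z$ leads to $r$. For $i=k,\dots,1$, let $A_{i-1}$ be the set of free tokens that have at least $5K$ tokens of $A_i$ in direction $x_i$. Each line parallel to $x_i$ contains at most $5K$ tokens of $A_i\setminus A_{i-1}$. Define $D(r)$ as the union of these differences over all $Z,x,v,i$. It has the required size.

Given $\omega=(\omega_0,\dots,\omega_k)$, $\gamma$ and $F$, choose $Z\in\mathcal Z$ that contains the new lines of $\gamma$ and avoids both $F$ and the lines meeting $\omega$. Then $\omega_k\in A_k$. If $\omega_i\in A_i$, then $\omega_i\in A_{i-1}$ because $\omega_i\notin D(r)$. Every token in direction $x_i$ from $\omega_i$ is also in direction $x_i$ from $\omega_{i-1}$, so $\omega_{i-1}\in A_{i-1}$. By induction, $s\in A_0$.

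Now build an $x$-path from $s$ whose $i$-th step ends in $A_i$. At each step there are at least $5K$ candidates, on distinct crossing lines. At most $4K+1$ lines are in $F$ or already used, so the path can be continued with a new line outside $F$. It ends in $A_k$ and uses no line of $Z$. Append the $v$-path provided by the definition of $A_k$.
\end{proof}

\subsection{Expansion along a Word}

Fix $0<\alpha\le1/2$ and an integer $p\ge1$. Put $\tau=(\alpha/4)^{p+1}$, and let $L$ be the least even integer with $(1+\alpha)^{-(L-1)}\le\tau$. For an absolute constant $c_1\ge1$,
\begin{equation}\label{eq:L}
4L\le c_1\,p\,\alpha^{-1}\log(1/\alpha).
\end{equation}
Fix also $K\ge L$. In this subsection, the space has $n$ lines and $m$ tokens, $n$ is large in terms of $\alpha,p,K$, and
\begin{equation}\label{eq:max}
m\ge n^{1+\alpha},\qquad \lambda(Y)\ge n\,(|Y|/m)^{1/(1+\alpha)}\quad\text{for every set $Y$ of tokens.}
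\end{equation}
A set of tokens is \emph{$\theta$-large} if its size is at least $mn^{-\theta}$.

\begin{lemma}[Expansion]\label{lem:expand}
Let $\tau\le\theta\le\alpha/2$, and let $X$ be $\theta$-large. At least three quarters of the tokens $z\in X$ are \emph{expanding in $X$}, in the following sense. For every alternating word $u$ of length $L$ and every set $F$ of at most $3K$ lines, the ends of the $u$-paths in $X$ that start at $z$ and have no new line in $F$ form a $(4\theta/\alpha)$-large set.
\end{lemma}

\begin{proof}
Put $\Delta=\lfloor|X|/(8Ln)\rfloor$ and $X^0=X$. Obtain $X^{i+1}$ from $X^i$ by deleting the first $\Delta$ and the last $\Delta$ tokens of $X^i$ on every line. Then $|X^L|\ge3|X|/4$. We show that every $z\in X^L$ is expanding.

Call a $u_1\cdots u_i$-path $z=t_0,\dots,t_i$ \emph{admissible} if $t_j\in X^{L-j}$ for all $j$ and it has no new line in $F$. Let $\Lambda_i$ be the set of last lines $\ell_{i+1}$ of these paths. Here $\Lambda_0$ consists of the line of $z$ parallel to $u_1$.

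For $i<L$, an admissible path with $i$ steps has at least $\Delta-3K-L-1$ admissible extensions. Since $mn^{-1-\theta}\ge n^{\alpha/2}$ and $\theta\ge\tau$, this number is at least $\delta=9mn^{-1-2\theta}$ for large $n$. The lines of $\Lambda_i$ are parallel. So for every $\Lambda\subseteq\Lambda_i$, at least $\delta|\Lambda|$ tokens end an admissible path with $i+1$ steps and have both lines in $\Lambda\cup\Lambda_{i+1}$.

Define $a_0=1$ and $a_{i+1}=(a_i+2\theta)/(1+\alpha)$. Thus
\[a_i=2\theta/\alpha+(1-2\theta/\alpha)(1+\alpha)^{-i},\]
which is nonincreasing. We claim that $|\Lambda_i|\ge n^{1-a_i}$. This is clear for $i=0$. If it holds for $i$, choose $\Lambda\subseteq\Lambda_i$ of size $\lceil n^{1-a_i}\rceil\le2n^{1-a_{i+1}}$. By~\eqref{eq:max},
\[|\Lambda|+|\Lambda_{i+1}|\ge n\bigl(9n^{-2\theta-a_i}\bigr)^{1/(1+\alpha)}\ge3n^{1-a_{i+1}},\]
which proves the claim for $i+1$.

The number of ends after $L$ steps is therefore at least $\delta n^{1-a_{L-1}}\ge mn^{-2\theta-a_{L-1}}$. To finish, note that $2\theta+a_{L-1}\le3\theta+2\theta/\alpha\le4\theta/\alpha$.
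\end{proof}

\subsection{Separable Layouts}

A \emph{point set} is a finite nonempty subset of the plane with distinct abscissae and distinct ordinates. For two of its points, let $\dir(a,b)\in\{\dE\dN,\dE\dS,\dW\dN,\dW\dS\}$ be the word naming the quadrant in which $b$ lies as seen from $a$.

\begin{definition}[Separable Point Set]
A point set is \emph{separable} if it is a single point, or if it splits into two separable sets $A$ and $B$ such that $\dir(a,b)$ is the same for all $a\in A$ and $b\in B$.
\end{definition}

A permutation $\pi$ is separable if the set of points $(a,\pi(a))$ is separable. This holds if and only if $\pi$ contains neither $2413$ nor $3142$~\cite{BBL}.

\begin{lemma}[Linking]\label{lem:link}
Let $P$ be a separable set of $p$ points, and let $\alpha,L,K$ be as above. There is a constant $C$ such that every nonempty position space with $N$ lines and at least $CN^{1+\alpha}$ tokens contains nonempty sets $U_a$, for $a\in P$, with $|U_a|\ge K\lambda(U_a)$ and the following property.

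Let $a\ne b$, and let $r\in U_a$ and $r'\in U_b$ have no common line. Let $w$ be an alternating word of length at most $K$ with $\dir(a,b)^{4L}$ as a subsequence. For every set $F$ of at most $K$ lines, there is a $w$-path from $r$ to $r'$ with no inner line in $F$.
\end{lemma}

\begin{proof}
Restrict the space to a nonempty set $Y$ of tokens that maximizes $|Y|/\lambda(Y)^{1+\alpha}$. The restriction has $n$ lines and $m\ge Cn^{1+\alpha}$ tokens, and it satisfies~\eqref{eq:max}. Since $m\le n^2$, a large $C$ makes $n$ as large as needed.

Take the sets $D(r)$ of Lemma~\ref{lem:reroute}, each of size at most $\beta=O(n\log n)$. Let $X_P$ be the set of tokens that belong to $D(r)$ for at most $2\beta$ tokens $r$. Double counting gives $|X_P|\ge m/2$, so $X_P$ is $\tau$-large.

\emph{Step 1: lazy walks.} We follow the recursive splitting of $P$. Suppose that a part $P'$ has received a $\theta$-large set $X_{P'}$ and splits into $A$ and $B$. Put $\sigma=\dir(a,b)^{L/2}$, where $a\in A$ and $b\in B$, and choose a token $z$ that is expanding in $X_{P'}$. Let $X_B$ be the set of ends of $\sigma$-paths from $z$ in $X_{P'}$. Define $X_A$ in the same way with $\sigma^{-1}$. Fix one such path for each token of $X_A$ and for each token of $X_B$. Both sets are $(4\theta/\alpha)$-large subsets of $X_{P'}$.

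The recursion has depth at most $p-1$, and $(4/\alpha)^{p-1}\tau=\alpha^2/16$. So every point $a$ receives an $(\alpha^2/16)$-large set $X_a$. For $t\in X_a$, let $Q_a(t)\subseteq X_P$ consist of $t$ and the tokens of the paths fixed for $t$ in all parts containing $a$. It has at most $q=p(L+1)$ tokens.

Let $a\ne b$, $s\in X_a$ and $t\in X_b$. Join the paths of $s$ and $t$ at the token $z$ of the split that separates $a$ from $b$. The word of the resulting walk from $s$ to $t$ is $\dir(a,b)^L$ or $(\dir(b,a)^L)^{-1}$. In both cases,
\begin{equation}\label{eq:lazy}
\text{$Q_a(s)\cup Q_b(t)$ contains a lazy $\dir(a,b)^{L+1}$-walk from $s$ to $t$.}
\end{equation}

\emph{Step 2: separating the lines.} Let $Z$ be a uniformly random set of lines. Let $X'_a$ be the set of tokens $t\in X_a$ for which the lines of $Z$ meeting $Q_a(t)$ are exactly the two lines of $t$.

Call a tuple $(t_a)\in\prod_aX_a$ \emph{compatible} if no line of $t_b$ meets $Q_a(t_a)$ when $a\ne b$. The lines meeting $Q_a(t_a)$ cover at most $2qn$ tokens, whereas $|X_b|\ge n^{1+\alpha/2}$. So at least half of the tuples are compatible. A compatible tuple lies in $\prod_aX'_a$ with probability at least $2^{-2pq}$. We can therefore fix $Z$ so that $\prod_a(|X'_a|/|X_a|)\ge2^{-2pq-1}$. Each factor then satisfies the same bound. As $n$ is large, we may shrink all the sets $X'_a$ to the common size $\lceil mn^{-\alpha^2/8}\rceil$.

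\emph{Step 3: choosing the endpoints.} For a token $r$, put
\[B_a(r)=\{t\in X'_a: Q_a(t)\cap D(r)\ne\emptyset\}.\]
Since $Q_a(t)\subseteq X_P$, we have $\sum_r|B_a(r)|\le2\beta q|X'_a|$. Hence at least half of the tokens $r\in X'_b$ satisfy $\sum_a|B_a(r)|\le4\beta pq$. Let $U_b$ consist of those among them that are expanding in $X'_b$, with $\theta=\alpha^2/8$. Then $|U_b|\ge|X'_b|/4\ge Kn$.

\emph{Step 4: linking.} Let $r,r',w,F$ be as in the statement. Write $w=uxv$ with $|u|=|v|=L$. Then $x$ has $\dir(a,b)^{L+1}$ as a subsequence. For paths starting at $r$ or $r'$, Lemma~\ref{lem:expand} provides at least $mn^{-\alpha/2}\ge n^{1+\alpha/2}>4\beta pq$ ends. We can thus choose, in this order,
\begin{itemize}
\item a $u$-path $\gamma_1$ in $X'_a$ from $r$ to some $s\notin B_a(r')$, whose new lines avoid $F$ and the lines of $r'$;
\item a $v^{-1}$-path in $X'_b$ from $r'$ to some $t\notin B_b(r')$, whose new lines avoid $F$ and the lines of $\gamma_1$.
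\end{itemize}
Let $\gamma_2$ be the reverse of the second path. It shares no line with $\gamma_1$.

By~\eqref{eq:lazy}, there is a lazy $x$-walk $\omega$ from $s$ to $t$ in $Q_a(s)\cup Q_b(t)$, and it avoids $D(r')$. The new lines of $\gamma_2$ belong to $Z$ and contain neither $s$ nor $t$, so they do not meet $\omega$. They also avoid the set $F'$ formed by the lines of $\gamma_1$ and the lines of $F$ that do not contain $r'$. As $|F'|\le3K$, Lemma~\ref{lem:reroute} gives an $xv$-path from $s$ to $r'$ with no new line in $F'$. Prefixing it with $\gamma_1$ gives the required path.
\end{proof}

A \emph{thread} of a pattern $H$ is a path $t_0,\dots,t_k$ with $k\ge2$ such that each of $\ell_1,\dots,\ell_k$ contains exactly two tokens of $H$. Its \emph{interior} is $\{t_1,\dots,t_{k-1}\}$.

\begin{definition}[Layout]
Let $J\ge1$. A \emph{$J$-layout} of $H$ in a point set $P$ consists of the following data.
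\begin{enumerate}
\item A family of threads, no two of which step along the same line, such that deleting their interiors leaves a forest $H_0$.
\item An assignment of a point of $P$ to each component of $H_0$. If a thread of the family leads from a component at $a$ to a component at $b$, then $a\ne b$ and its word has $\dir(a,b)^J$ as a subsequence.
\end{enumerate}
\end{definition}

The first condition ensures that the interiors are disjoint and that the ends of the threads belong to $H_0$.

\begin{theorem}\label{thm:layout}
There is an absolute constant $c_0$ such that every pattern $H$ with a $J$-layout in a separable set of $p$ points satisfies
\[\ex^*(n,H)=O\bigl(n^{1+c_0p\log(2J)/J}\bigr).\]
\end{theorem}

\begin{proof}
Put $\alpha=c_1p\log(2J)/J$ and $c_0=2c_1$. If $\alpha>1/2$, the bound follows from $\ex^*(n,H)\le n^2$. Otherwise~\eqref{eq:L} gives $4L\le J$. Take a target with at most $2n$ lines and at least $C(2n)^{1+\alpha}$ tokens, and apply Lemma~\ref{lem:link} with $K$ large in terms of $H$.

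Embed the components of $H_0$ one at a time on unused lines, placing a component at $a$ inside $U_a$. The used lines cover at most $2|H|\lambda(U_a)$ tokens of $U_a$. At least $(K-2|H|)\lambda(U_a)$ tokens remain, which suffices by Property~\ref{prop:pendant}.

Then treat the threads one at a time. The images of the two ends of a thread have no common line. Lemma~\ref{lem:link} joins them by a path with the same word whose inner lines are unused. The resulting map is injective on lines and respects the order on every line, so it is a copy of $H$.
\end{proof}

\section{Patterns with and without a $K_4$ Minor}\label{sec:k4}

\subsection{Patterns without a $K_4$ Minor}

A \emph{placement} of a graph is a bijection from its vertices to a point set.

\begin{lemma}\label{lem:sep}
Let $\Gamma$ be a loopless graph with no $K_4$ minor. For every placement of $\Gamma$, there is a separable placement with the same value of $\dir$ on every edge.
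\end{lemma}

\begin{proof}
We may assume that $\Gamma$ is simple and has at least two vertices. It has a vertex $v$ of degree at most two~\cite{Dirac}. Delete $v$, and if it had two neighbours, make them adjacent. The result is a minor of $\Gamma$, so by induction it has a suitable separable placement. Separability is preserved when we add a point far away in a diagonal direction, and also when we add a point very close to an existing one.

Suppose that, in the original placement, $v$ lies in the same direction from all its neighbours. Then put it far away in that direction. Otherwise $v$ has two neighbours $a$ and $b$. Any three points form a separable set, so after exchanging $a$ and $b$ if necessary, the original placement has $\dir(b,v)=\dir(b,a)$. Put $v$ very close to $a$, in its original direction from $a$. Its direction from $b$ is then correct, because $\dir(b,a)$ was preserved.
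\end{proof}

\begin{lemma}\label{lem:splayout}
Let $H$ have cycle rank $\rho$, no $K_4$ minor and at least two tokens on every line. If $J\ge1$ and $\mu(H)\ge78\rho J$, then $H$ has a $J$-layout in a separable set of at most $48\rho$ points.
\end{lemma}

\begin{proof}
The incidence graph is a subdivision of a multigraph with at most $3\rho$ edges. After subdividing each loop once, this multigraph is loopless and has at most $6\rho$ edges. Call its vertices \emph{nodes}, and call the paths of $H$ that correspond to its edges \emph{branches}.

Put $T=2J+1$. Orient each branch, and call a letter \emph{frequent} in it if it occurs at least $4T$ times. Scan the branch from its start. Close the current \emph{piece} as soon as some frequent letter that is not yet served has occurred $T$ times in it, and declare that letter served. The next piece starts at the token just reached. This serves every frequent letter, using at most four pieces.

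In a piece, at least $2J$ occurrences of the served letter belong to a factor made of a horizontal letter followed by a vertical one. Some such factor therefore occurs $J$ times. Take it as the \emph{label} of the piece. When a piece is traversed backwards, we replace both letters of its label by their opposites.

Consider a traversal of a cycle of $H$, and any direction. The cycle makes at most $6\rho$ steps along nodes and uses at most $6\rho$ branches. One of these branches contributes at least $13J-1\ge4T$ steps in that direction. Hence
\begin{equation}\label{eq:labels}
\text{all four letters occur in the labels of the pieces along any cycle.}
\end{equation}

The pieces are threads, and by~\eqref{eq:labels}, deleting their interiors leaves a forest $H_0$. Let $\Gamma$ be the multigraph whose vertices are the components of $H_0$ and whose edges are the pieces. It is a minor of the incidence graph. Every component of $H$ contains a cycle, so $\Gamma$ has no isolated vertex. Thus $\Gamma$ has at most $24\rho$ edges and at most $48\rho$ vertices.

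Every cycle of $\Gamma$, including a loop or a pair of parallel edges, lifts to a cycle of $H$ that traverses exactly the same pieces. By~\eqref{eq:labels}, orienting all edges eastwards according to their labels gives an acyclic digraph. The same holds northwards. In particular, $\Gamma$ is loopless. Use topological orders of these two digraphs as coordinates. In this placement, the direction of every edge is its label. Lemma~\ref{lem:sep} makes the placement separable.
\end{proof}

\begin{theorem}\label{thm:sp}
There is an absolute constant $c$ with the following property. If $H$ is a consistent pattern with no $K_4$ minor, cycle rank $\rho\ge1$ and margin $\mu$, then
\[\ex^*(n,H)=O\bigl(n^{1+c\rho^2\log(2\mu)/\mu}\bigr).\]
\end{theorem}

\begin{proof}
By Property~\ref{prop:pendant}, we may delete tokens that are alone on a line until none is left. This changes neither $\rho$ nor $\mu$. If $\mu<78\rho$, the bound is trivial for $c\ge78$. Otherwise apply Lemma~\ref{lem:splayout} and Theorem~\ref{thm:layout} with $J=\lfloor\mu/(78\rho)\rfloor$.
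\end{proof}

Together with Theorem~\ref{thm:lower}, this gives our main estimate.

\begin{corollary}\label{cor:main}
Fix $\rho\ge1$, and let $H$ range over the consistent patterns of cycle rank $\rho$ with no $K_4$ minor. The lower and upper limits of $\log\ex(n,H)/\log n$, as $n\to\infty$, are both
\[1+\mu(H)^{-1+o(1)},\]
where $o(1)$ tends to $0$ as $\mu(H)\to\infty$, uniformly in $H$. The same holds for $\ex^*$.
\end{corollary}

\subsection{Staircase Patterns of Permutations}

We now show that a single $K_4$ minor can defeat any margin.

\begin{construction}[Staircase Pattern]
Let $\pi$ be a permutation of $\{1,\dots,k\}$ with $k\ge3$, and let $J\ge1$. The pattern $H_{\pi,J}$ is built as follows.
\begin{itemize}
\item Start with rows $R_1,\dots,R_k$.
\item For each $a<b$, add a path from a token of $R_a$ to a token of $R_b$, all of whose other lines are private to it. Its word is $\dN(\dE\dN)^J$ if $\pi(a)<\pi(b)$, and $\dS(\dE\dS)^J$ otherwise.
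\item Order each $R_a$ in any way that puts the tokens where paths end before the tokens where paths start.
\end{itemize}
\end{construction}

\begin{property}
The pattern $H_{\pi,J}$ is consistent and has margin at least $J$. Its incidence graph is a subdivision of $K_k$.
\end{property}

\begin{proof}
The last claim is immediate. Along any cycle of $K_k$, each of $a$ and $\pi(a)$ increases on some edge and decreases on another. So every direction occurs at least $J$ times, and Property~\ref{prop:cons} applies.
\end{proof}

\begin{theorem}\label{thm:perm}
If $\pi$ is separable, then $\ex^*(n,H_{\pi,J})=O(n^{1+c_0k\log(2J)/J})$. Otherwise $\ex(n,H_{\pi,J})=\Omega(n^{4/3})$ for every $J$.
\end{theorem}

\begin{proof}
The paths of the construction form a $J$-layout, with the component of $R_a$ at the point $(a,\pi(a))$. The first claim follows from Theorem~\ref{thm:layout}.

For the second, take as columns the points of $\{1,\dots,g\}\times\{1,\dots,2g^2\}$, sorted by abscissa. Take as rows the straight lines $y=sx+t$ with $s\in\{1,\dots,g\}$ and $t\in\{1,\dots,g^2\}$, sorted so that slopes increase northwards. Break ties arbitrarily. The incidences form a consistent space with $g^4$ tokens and at most $2g^3$ rows and columns. It suffices to show that this space avoids $H_{\pi,J}$.

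Suppose that it contains a copy, and let $s_a$ be the slope of the image of $R_a$. On this straight line, choose a real point $z_a$ to the right of the tokens where paths end and to the left of those where paths start. For $a<b$, the path from $R_a$ to $R_b$ traces a polygonal curve from $z_a$ to $z_b$. The curve runs from left to right, and its slopes change strictly monotonically from $s_a$ to $s_b$. Consequently:
\begin{itemize}
\item the points $z_1,\dots,z_k$ are ordered from left to right;
\item $s_a<s_b$ if and only if $\pi(a)<\pi(b)$;
\item the slope $m_{ab}$ of the chord $z_az_b$ lies strictly between $s_a$ and $s_b$.
\end{itemize}

As $\pi$ is not separable, it contains $2413$ or $3142$. In the first case, there are indices $a<b<c<d$ with $s_c<s_a<s_d<s_b$. We have $m_{ac}<s_a<m_{ab}$, and $m_{ac}$ is a weighted average of $m_{ab}$ and $m_{bc}$. Hence $m_{bc}<s_a$. Likewise $m_{cd}<s_d<m_{bd}$, and $m_{bd}$ is a weighted average of $m_{bc}$ and $m_{cd}$. Hence $m_{bc}>s_d$, which contradicts $s_a<s_d$. For $3142$, reverse all inequalities between slopes.
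\end{proof}

The patterns $H_{2413,J}$ have cycle rank $3$ and unbounded margin, yet their exponent is at least $4/3$. So Corollary~\ref{cor:main} fails without the hypothesis on minors, already at the smallest cycle rank where a $K_4$ minor can occur.

\section{Earlier Work: Relationships and Limitations}\label{sec:related}

\subsection{Forbidden Matrices and Ordered Cycles}

For a consistent pattern $H$, the function $\ex(n,H)$ is the extremal function, in the sense of F\"uredi and Hajnal~\cite{FH}, of the family of all $0$--$1$ matrices that draw $H$. Our lower bounds therefore hold for each of these matrices separately. Our upper bounds concern the whole family. The difference is already visible for forests, which are linear here. For a single acyclic matrix the bound is $n2^{O(\sqrt{\log n})}$~\cite{GL}, and this order of growth is attained~\cite{PeT}.

Methuku and Tomon~\cite{MT} proved the bound $O(n^{3/2})$ for $x$-monotone cycles. A theorem of Janzer, Janzer, Magnan and Methuku~\cite{JJMM} gives $n^{3/2+o(1)}$ for every cycle matrix, and hence for every consistent position cycle. Theorem~\ref{thm:sp} improves this for all position cycles whose margin exceeds an absolute constant. For a cycle of length $2k$ and margin $\Omega(k)$, it gives the exponent $1+O(\log k/k)$, close to the unordered bound $1+1/k$ of~\cite{BS}.

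Gy\H{o}ri et al.~\cite{Gyori} obtained $\Theta(n^{1+1/k})$ when all \emph{bordered} cycles of length at most $2k$ are forbidden together. That family does not prescribe a sequence of directions.

\subsection{Incidence Constructions and Path Systems}

Pach and Tardos~\cite{PT} used point--line incidences to avoid all \emph{positive} cycles, such as $(\dE\dN)^k\dW\dS$, with $\Omega(n^{4/3})$ ones. The target in Theorem~\ref{thm:perm} is this classical example, in the grid form due to Elekes. What is new is the obstruction. By Theorem~\ref{thm:sp}, for large $J$ and large $n$, the target contains each individual cycle of $H_{2413,J}$, although it avoids their union.

A cycle with a single westward step is a \emph{bridge} in the sense of Bodwin, Hoppenworth and Trabelsi~\cite{BHT}. Dense path systems without bridges come from the lattice construction of Coppersmith and Elkin~\cite{CE}, whose direction vectors are in convex position. It gives the exponent $7/6$, which is better than Theorem~\ref{thm:lower} at $\mu=1$. Construction~\ref{con:seg} follows their idea, with convex position replaced by neighbourliness.

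Proving neighbourliness by squaring a polynomial is classical~\cite{Gale}. The usual moment curve is the case $r=1$ of Construction~\ref{con:vec}, and it would only give the exponent $1+\Omega(\mu^{-2})$. Using several variables is what brings the lower bound close to the upper bound.

\subsection{Expansion and Subdivisions}

Kostochka and Pyber~\cite{KP} showed that $\Omega(n^{1+\alpha})$ edges force a subdivision of bounded size of any fixed clique. Theorem~\ref{thm:perm} shows how far this extends when the paths must be staircases in prescribed quadrants.

Passing to a subgraph that satisfies~\eqref{eq:max}, and exploiting its expansion, follows Tomon's use of $\alpha$-maximal graphs~\cite{Tomon}. Deleting the extreme entries of each line is a standard device for forbidden matrices, and the family $\mathcal Z$ in Lemma~\ref{lem:reroute} is an instance of colour coding~\cite{AYZ}. The rerouting argument is the step that makes the exponent independent of the lengths of the prescribed words.

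\section{Conclusion}

For patterns of bounded cycle rank without a $K_4$ minor, the margin of consistency determines the extremal exponent up to a factor $\mu^{o(1)}$ in its excess over $1$. With a $K_4$ minor, the margin is no longer enough. For staircase patterns of permutations, the exponent tends to $1$ exactly in the separable case.

Two questions remain open. The first is whether the exponent of a cycle is $1+\Theta(1/\mu)$. The second is to characterize all sequences of patterns of bounded cycle rank whose exponents tend to $1$. Theorem~\ref{thm:layout} gives a sufficient condition, and Theorems~\ref{thm:lower} and~\ref{thm:perm} give two different obstructions.

\end{document}
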